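\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eq}{\leftrightarrow}
\newcommand{\sneg}{{\sim}}
\newcommand{\ph}{\varphi}
\newcommand{\ps}{\psi}
\newcommand{\obl}{\mathsf{O}}
\newcommand{\per}{\mathsf{P}}
\newcommand{\hobl}{\hat{\mathsf{O}}}
\newcommand{\hper}{\hat{\mathsf{P}}}
\newcommand{\bx}{\blacksquare}
\newcommand{\dm}{\blacklozenge}
\newcommand{\aland}{\mathbin{\tilde{\land}}}
\newcommand{\alor}{\mathbin{\tilde{\lor}}}
\newcommand{\ato}{\mathbin{\tilde{\to}}}
\newcommand{\aneg}{\tilde{\neg}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\clun}{\mathsf{CLuN}}
\newcommand{\clan}{\mathsf{CLaN}}
\newcommand{\cluns}{\mathsf{CLuNs}}
\newcommand{\eclon}{\mathsf{CLoNE}}
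\newcommand{\sdl}{\mathsf{SDL}}
\newcommand{\wdl}{\mathsf{DL}_0}
\newcommand{\thin}{\mathsf{Thin}}
\newcommand{\du}{\mathsf{Du}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\ptru}[1]{[#1]^{+}}
\newcommand{\mtru}[1]{[#1]^{-}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Undecidable Logic of Moral Dilemmas:\\ A Dichotomy for Alethic-Deontic Extensions of \textsf{CLoN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place the usual laws of obligation, permission, necessity and possibility on propositional bases from the $\clon$ family. All four operators are primitive and have their distribution axioms, dual operators are linked by the weak negation, and necessity is \textsf{S5}. Over $\clun$, the base that has been recommended for moral dilemmas, the set of theorems is undecidable, even for formulas without nested deontic operators. Over $\clon$, $\clan$, $\cluns$ and classical logic, the same axioms give \textsc{ExpTime}-complete logics. These are cases of a dichotomy for all refinements of the $\clon$ tables that allow \textsf{FDE} negation and meet one further condition on the glut: the logic is undecidable exactly when the base has a glut and no gap, and ten specified table entries allow the glut. Dunn's axiom $\obl(\ph\lor\ps)\to\obl\ph\lor\per\ps$ restores decidability. Over $\clun$, no weaker set of classically valid, negation-free, one-step deontic axioms does.
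\end{abstract}

\section*{Introduction}

In this paper we ask whether the usual deontic and alethic laws still give a decidable logic when classical negation is replaced by a weak one. The negations we consider come from the family of $\clon$ \cite{Batens1999}, that is, of positive classical logic with an unconstrained symbol $\neg$. Excluded Middle turns $\clon$ into the paraconsistent logic $\clun$ of \cite{Batens1980}, and Explosion turns it into $\clan$.

The question comes from the debate on moral dilemmas. A dilemma $\obl\ph\land\obl\ps\land\neg\Diamond(\ph\land\ps)$ classically contradicts each of two pairs of principles:
\[
\begin{array}{lll}
\text{Pair 1:} & \obl\ph\to\Diamond\ph, & \obl\ph\land\obl\ps\to\obl(\ph\land\ps);\\
\text{Pair 2:} & \obl\ph\to\neg\obl\neg\ph, & \obl\ph\land\Box(\ph\to\ps)\to\obl\ps.
\end{array}
\]
The paraconsistent answer to such conflicts, which goes back to \cite{daCosta1986}, is to weaken negation. In \cite{VazMaruchi2025} it is argued that $\clun$ is the right base for this purpose. Vaz Silva and Skurt \cite{VazSkurt2026} provide a framework for the proposal: a minimal modal logic $\eclon$ whose operators are independent and can be connected by bridge axioms. They prove completeness for $\eclon$ and discuss frame conditions for individual axioms. What happens when the principles are assembled into one system is left open, and so is the decision problem.

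We assemble them into a calculus $\sdl(\A)$, where $\A$ is a system of possibly non-deterministic truth tables. Obligation $\obl$, permission $\per$, necessity $\Box$ and possibility $\Diamond$ are primitive. The axioms, listed in Section \ref{sec:calculus}, are distribution and duality laws, $\obl\ph\to\per\ph$, \textsf{S5} for the alethic pair, and two bridges between the pairs. Over the classical tables this is Standard Deontic Logic with \textsf{S5} necessity. We prove three things.
\begin{enumerate}
\item $\sdl(\clun)$ is undecidable, even for formulas in which deontic operators are not nested. The same holds throughout an interval of logics whose lower end lacks Aggregation (Theorem \ref{t:undec}).
\item For all tables satisfying conditions (B1) and (B2) of Definition \ref{d:base}, $\sdl(\A)$ is either undecidable or \textsc{ExpTime}-complete. Which case holds can be read off the truth values and ten table entries (Theorem \ref{t:dich}).
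\item Dunn's axiom $\obl(\ph\lor\ps)\to\obl\ph\lor\per\ps$, which is classically redundant, restores decidability. An extension of $\sdl(\clun)$ by classically valid, negation-free, one-step deontic axioms is decidable only if it proves that axiom (Theorem \ref{t:repair}).
\end{enumerate}

The source of undecidability is the following. Excluded Middle and duality yield $u^d\ph\lor u\neg\ph$ for every string $u$ of the letters $\obl$ and $\per$, where $u^d$ exchanges the two letters. If both operators are interpreted by one relation, these formulas hold automatically. If they are not, the formulas compare different parts of a model to arbitrary depth. We use this to pass a string from one part of a model to another, and so to run a queue.

Earlier paraconsistent modal and deontic systems, such as those of \cite{BuenoSoler2010,Beirlaen2013,VazConiglio2025}, are interpreted by a single relation, so the phenomenon does not occur in them. The decidability results of \cite{ConiglioMallea2026} concern paraconsistent negations that obey replacement, which ours in general do not. Our models are a two-relation variant of the swap Kripke models of \cite{VazConiglio2025}. The axioms that tie a box to a diamond without negation are due to \cite{Dunn1995}. Two ingredients of our reduction have precedents in classical modal logic: the Church--Rosser condition of products \cite{GKWZ2003}, and the coding of several letters by strings of boxes and diamonds in Thomason's simulation, see \cite{KrachtWolter1999}. Unlike in products, the second relation of our Church--Rosser condition has no operator in the language.

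The paper is organized as follows. Section \ref{sec:bases} describes the propositional bases. Section \ref{sec:sdl} gives the calculus and its semantics. Section \ref{sec:undec} proves undecidability, and Section \ref{sec:ext} the classification. Sections \ref{sec:phil} and \ref{sec:final} discuss the consequences for moral dilemmas and the limits of the results. Three verifications are placed in the appendix.

\section{\textsf{CLoN}, \textsf{CLuN}, \textsf{CLaN} and their refinements}\label{sec:bases}

Formulas are built from denumerably many variables by $\neg,\land,\lor,\to$ and the unary operators $\obl,\per,\Box,\Diamond$. There is no falsum constant. The truth values are the elements $a=(a_1,a_2)$ of $\mathbf{2}^2$:
\[
\vt=(1,0),\qquad \vb=(1,1),\qquad \vn=(0,0),\qquad \vf=(0,1).
\]
A value is \emph{designated} if $a_1=1$. We call $\vb$ the glut and $\vn$ the gap.

\begin{definition}\label{d:base}
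A \emph{base} is a structure $\A=(A,\aneg,\aland,\alor,\ato)$, where $\set{\vt,\vf}\subseteq A\subseteq\mathbf{2}^2$ and the operations return non-empty subsets of $A$. Every element of $a\aland a'$, $a\alor a'$ or $a\ato a'$ must have as its first coordinate the classical conjunction, disjunction or implication of $a_1$ and $a'_1$. Every element of $\aneg a$ must have first coordinate $a_2$. We also require:
\begin{enumerate}
\item[(B1)] $(a_2,a_1)\in\aneg a$ for all $a\in A$;
\item[(B2)] if $A=\set{\vt,\vb,\vf}$, then $\aneg\vb=\set{\vb}$ or $\vb\in\vb\ato\vb$.
\end{enumerate}
An \emph{$\A$-valuation} is a map $v$ from formulas to $A$ such that $v(\neg\ph)\in\aneg v(\ph)$ and $v(\ph*\ps)\in v(\ph)\mathbin{\tilde{*}}v(\ps)$ for $*\in\set{\land,\lor,\to}$.
\end{definition}

\begin{remark}
The largest tables on $\mathbf{2}^2$, $\set{\vt,\vb,\vf}$, $\set{\vt,\vn,\vf}$ and $\set{\vt,\vf}$ are bases. They characterize $\clon$, $\clun$, $\clan$ and classical logic, see \cite{OmoriSkurt2021,VazSkurt2026}, and we name them after these logics. Condition (B1) says that \textsf{FDE} negation is one of the permitted choices. If it is the only choice, then (B1) and (B2) hold whatever the other tables are.
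\end{remark}

\begin{definition}\label{d:tolerant}
A base is \emph{tolerant} if $A=\set{\vt,\vb,\vf}$ and $\vb$ belongs to each of the following ten \emph{critical entries}:
\[
\begin{array}{c}
\vt\aland\vb,\quad \vb\aland\vt,\quad \vb\aland\vb,\qquad
\vb\alor\vb,\quad \vb\alor\vf,\quad \vf\alor\vb,\\[2pt]
\vt\ato\vb,\quad \vb\ato\vb,\quad \vf\ato\vb,\quad \vf\ato\vf.
\end{array}
\]
\end{definition}

\begin{remark}\label{r:examples}
$\clun$ is tolerant. It remains so if we impose double negation and the De Morgan laws for $\land$ and $\lor$, that is, give $\neg,\land,\lor$ their \textsf{LP} tables. Suppose in addition that $a\ato a'=\set{a'}$ for designated $a$. The choice $\vf\ato a'=\set{\vb}$ then gives the deterministic logic of \cite{Cantwell2008}, which is tolerant. The choice $\vf\ato a'=\set{\vt}$ gives $\cluns$, which is not.
\end{remark}

Each base has a finite Hilbert calculus $\mathcal{H}(\A)$, obtained by the familiar method of excluding values one at a time, cf.\ \cite{AvronZamansky2011}. Take positive classical logic with modus ponens. Add $\ph\lor\neg\ph$ if $\vn\notin A$, and $\ph\to(\neg\ph\to\ps)$ if $\vb\notin A$. For a value $a$, let the set $\ph^a$ contain $\ph$ if $a_1=1$ and $\neg\ph$ if $a_2=1$, and put $\ph_a=\set{\ph,\neg\ph}\setminus\ph^a$. Whenever $c\in A$ has the right first coordinate but is missing from $a\mathbin{\tilde{*}}a'$, add the schema
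\[
\textstyle\bigwedge\big(\ph^a\cup\ps^{a'}\cup(\ph*\ps)^c\big)\to\bigvee\big(\ph_a\cup\ps_{a'}\cup(\ph*\ps)_c\cup\set{\chi}\big),
\]
omitting the antecedent if it is empty. Treat $\neg$ in the same way. A valuation for $\clon$ that leaves some formula undesignated is an $\A$-valuation iff it designates all these axioms.

\section{The alethic-deontic logic over a base}\label{sec:sdl}

\subsection{Hilbert calculus}\label{sec:calculus}

Throughout, $(\bx,\dm)$ ranges over the two pairs $(\obl,\per)$ and $(\Box,\Diamond)$.

\begin{definition}
$\sdl(\A)$ is the least set of formulas that is closed under modus ponens and necessitation $\ph/\Box\ph$, and contains all instances of the axioms of $\mathcal{H}(\A)$ and of the following:
\[
\begin{array}{ll}
\mathsf{K} & \bx(\ph\to\ps)\to(\bx\ph\to\bx\ps)\\
\mathsf{K}' & \bx(\ph\to\ps)\to(\dm\ph\to\dm\ps)\\
\mathsf{M}_\lor & \dm(\ph\lor\ps)\to\dm\ph\lor\dm\ps\\
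\mathsf{I} & \neg\bx\ph\eq\dm\neg\ph,\qquad \neg\dm\ph\eq\bx\neg\ph\\
\mathsf{Df} & \bx\ph\eq\neg\dm\neg\ph,\qquad \dm\ph\eq\neg\bx\neg\ph\\
\mathsf{D} & \obl\ph\to\per\ph\\
\mathsf{T},\ \mathsf{4} & \Box\ph\to\ph,\qquad \Box\ph\to\Box\Box\ph\\
\mathsf{B} & \ph\to\Box\Diamond\ph,\qquad \Diamond\Box\ph\to\ph\\
\mathsf{Br} & \Box\ph\to\obl\ph,\qquad \per\ph\to\Diamond\ph.
\end{array}
\]
We write $\sdl(\A)+\Theta$ for the logic with the further schemata $\Theta$. For a logic $L$, $\Gamma\vdash_L\ph$ means that $\ph$ follows from $\Gamma\cup L$ by modus ponens. \emph{Dunn's axiom} is the schema
\[
\du\qquad \obl(\ph\lor\ps)\to\obl\ph\lor\per\ps.
\]
\end{definition}

\begin{remark}
All four operators obey the monotonicity rule $\ph\to\ps/Q\ph\to Q\ps$. By $\mathsf{I}$ they also obey $\neg\ph\eq\neg\ps/\neg Q\ph\eq\neg Q\ps$. Thus $\sdl(\A)$ extends the four-operator version of $\eclon$. It contains Pair 1 and Pair 2.
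\end{remark}

\subsection{Semantics}

\begin{definition}\label{d:model}
An \emph{$\A$-model} is a tuple $\tuple{W,R_\obl,R_\per,(v_w)_{w\in W}}$, where $W\neq\varnothing$, $R_\per\subseteq R_\obl\subseteq W^2$, $R_\per$ is serial, and each $v_w$ is an $\A$-valuation. The \emph{verification set} $\ptru{\ph}$ and the \emph{rejection set} $\mtru{\ph}$ consist of those $w$ for which the first, respectively the second, coordinate of $v_w(\ph)$ is $1$. With $R_\Box=R_\Diamond=W^2$, we require:
\begin{align*}
\ptru{\bx\ph}&=\set{w\mid R_\bx(w)\subseteq\ptru{\ph}}, &
\mtru{\bx\ph}&=\set{w\mid R_\dm(w)\cap\mtru{\ph}\neq\varnothing},\\
\ptru{\dm\ph}&=\set{w\mid R_\dm(w)\cap\ptru{\ph}\neq\varnothing}, &
\mtru{\dm\ph}&=\set{w\mid R_\bx(w)\subseteq\mtru{\ph}},
\end{align*}
and
\begin{equation}
\ptru{Q\neg\neg\ph}=\ptru{Q\ph}\quad\text{for } Q\in\set{\obl,\per,\Box,\Diamond}.\tag{DN}\label{DN}
\end{equation}
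A formula $\ph$ \emph{holds} at $w$ if $w\in\ptru{\ph}$, and \emph{fails} there otherwise. It is \emph{valid} in the model if it holds at every world.
\end{definition}

\begin{remark}
These are bi-neighborhood models in the sense of \cite{VazSkurt2026}. Here $N^+_\bx(w)=N^-_\dm(w)$ consists of the supersets of $R_\bx(w)$, and $N^+_\dm(w)=N^-_\bx(w)$ of the sets meeting $R_\dm(w)$. Condition \eqref{DN} restricts the valuations. It is what validates $\obl\ph\to\neg\obl\neg\ph$, a principle that the frame conditions of that paper leave aside. It holds automatically if $\neg$ is always evaluated by swapping coordinates.
\end{remark}

\subsection{Soundness and completeness}

\begin{theorem}\label{t:compl}
Let $\A$ be a base. Then $\Gamma\vdash_{\sdl(\A)}\ph$ iff $\ph$ holds at every world of every $\A$-model at which all of $\Gamma$ holds. The same is true of $\sdl(\A)+\du$ and the $\A$-models with $R_\obl=R_\per$.
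\end{theorem}
\begin{proof}
See appendix.
\end{proof}

\begin{remark}
If $R_\per\neq R_\obl$, the modal clauses can produce the gap from arguments that have no gaps. So when $\vn\notin A$, an assignment to finitely many formulas that obeys all clauses need not extend to a model. This is why Theorem \ref{t:compl} does not lead to a decision procedure.
\end{remark}

\section{Undecidability over tolerant bases}\label{sec:undec}

We prove undecidability for an interval of logics around $\sdl(\A)$.

\begin{definition}
$\wdl$ is the least set closed under modus ponens and necessitation that contains the axioms of $\clun$, the axioms $\mathsf{K}$, $\mathsf{T}$, $\mathsf{4}$ for $\Box$ only, and
\[
\begin{array}{ll}
\mathsf{Inh} & \Box(\ph\to\ps)\to(Q\ph\to Q\ps)\quad\text{for } Q\in\set{\obl,\per}\\
\mathsf{OP} & \obl\ph\land\per\ps\to\per(\ph\land\ps)\\
\mathsf{I}_1 & \neg\obl\ph\to\per\neg\ph,\qquad\neg\per\ph\to\obl\neg\ph.
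\end{array}
\]
A model is \emph{thin} if at every world $w$ with $R_\per(w)\neq R_\obl(w)$ these two sets have one and two elements, respectively. $\thin(\A)$ is the set of formulas valid in all thin $\A$-models.
\end{definition}

\begin{remark}\label{r:weak}
If $\vn\notin A$, then $\wdl\subseteq\sdl(\A)\subseteq\thin(\A)$. The system $\wdl$ does not prove Aggregation. To see this, take two worlds and a universal $\Box$, let all formulas $\neg\ph$ and $\per\ph$ hold everywhere, and let $\obl\ph$ hold iff $\ph$ holds somewhere.
\end{remark}

\begin{theorem}[Undecidability]\label{t:undec}
Let $\A$ be tolerant and $\wdl\subseteq L\subseteq\thin(\A)$. Then the halting problem is many-one reducible to $L$. The reduction needs only formulas $\Box\gamma\to\xi$ in which $\gamma$ and $\xi$ contain no alethic operators and no nested deontic operators, and $\neg$ is applied only to four variables.
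\end{theorem}

\subsection{Queue systems and their formulas}

A \emph{queue system} consists of a finite alphabet $\Lambda$, a map $\pi$ from $\Z_4\times\Lambda$ to non-empty words over $\Lambda$, a set $H\subseteq\Z_4\times\Lambda$, and a non-empty word $\lambda_0$. Its run $\lambda_0,\lambda_1,\dots$ is defined as follows. If $\lambda_n=\alpha_n\lambda$ with $\alpha_n\in\Lambda$, then
\[
\tau_n=(n\bmod 4,\ \alpha_n),\qquad \lambda_{n+1}=\lambda\,\pi(\tau_n).
\]
The queue is never empty. We say that the system \emph{halts} if $\tau_n\in H$ for some $n$. The sequence of letters read satisfies
\begin{equation}\label{history}
\alpha_0\alpha_1\alpha_2\cdots=\lambda_0\,\pi(\tau_0)\,\pi(\tau_1)\cdots.
\end{equation}

\begin{lemma}\label{l:queue}
The halting problem is many-one reducible to the halting of queue systems.
\end{lemma}
\begin{proof}
A $2$-tag system repeatedly deletes the first two letters of a word and appends the production of the first. The halting problem reduces to the question whether such a system reaches a word beginning with a given halting letter. One may assume that the productions are non-empty and that the computation stops in no other way \cite{CockeMinsky1964,Rogozhin1996}.

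Add a new letter $\#$. Let $\pi(i,\alpha)$ be the production of $\alpha$ if $i$ is even and $\alpha$ is an old non-halting letter, and $\#\#$ otherwise. Let $H$ consist of the pairs of an even $i$ and the halting letter. In \eqref{history} the letters $\#$ come in adjacent pairs, so erasing them preserves the parity of all other positions. Up to the first halt, what remains is the initial word followed by the productions of the letters in even positions. This is the sequence of letters that the tag system writes.
\end{proof}

Fix a queue system, and rename its letters so that $\Lambda=\set{2,\dots,N-2}$. Indices $i$ are taken modulo $4$. By a \emph{string} we mean a finite word over $\set{\obl,\per}$. The \emph{code} $c(\alpha)$ of a letter is the string with positions $0,\dots,N-1$ that has $\per$ exactly at positions $1$ and $\alpha$. So every code begins with $\obl\per$ and ends with $\obl$. Extend $c$ to words by concatenation, and put $\sigma_\tau=c(\pi(\tau))$.

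Fix a variable $e$, which will play the part of falsum, and define
\[
\sneg\ph:=\ph\to e,\qquad \hobl\ph:=\sneg\per\sneg\ph,\qquad \hper\ph:=\sneg\obl\sneg\ph.
\]
For a string $u$, let $\hat u$ be the result of putting a hat on each letter.

We use variables $x_i,s_i,d_i$ for $i\in\Z_4$, and $h_{\tau,m},k_{\tau,m}$ for $\tau\in\Z_4\times\Lambda$ and $0\le m<N$. Put $h_{\tau,N}:=h_{\tau,0}$ and $\kappa_i:=\bigvee_{\alpha\in\Lambda}k_{(i,\alpha),0}$. Let $\gamma$ be the conjunction of the following formulas, for all $\tau=(i,\alpha)$:
\begin{align}
s_i&\to\sneg\neg x_i\land\hobl s_i\land\hper s_i \tag{G1}\label{G1}\\
d_i&\to\sneg x_i\land\hobl d_i\land\hper d_i \tag{G2}\label{G2}\\
h_{\tau,0}&\to\hobl(h_{\tau,1}\lor\hper d_{i+1}) \tag{G3}\label{G3}\\
h_{\tau,m}&\to\hobl(h_{\tau,m+1}\lor s_i) && (0<m<N) \tag{G4}\label{G4}\\
h_{\tau,0}\land\neg x_i&\to\hat\sigma_\tau\,\sneg x_{i+1} \tag{G5}\label{G5}\\
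k_{\tau,m}&\to\hper k_{\tau,m+1} && (0\le m<N-1) \tag{G6}\label{G6}\\
k_{\tau,m}&\to\hobl(k_{\tau,m+1}\lor s_i) && (0<m<N-1) \tag{G7}\label{G7}\\
k_{\tau,\alpha}&\to\hper s_i \tag{G8}\label{G8}\\
k_{\tau,N-1}&\to h_{\tau,N-1}\land\hper\kappa_{i+1} \tag{G9}\label{G9}\\
k_{\tau,0}&\to e && (\tau\in H). \tag{G10}\label{G10}
\end{align}
Finally, put $\xi:=\sneg(\kappa_0\land c(\lambda_0)\neg x_0)$.

The formula $\kappa_i\land c(\lambda)\neg x_i$ represents the queue $\lambda$ at a time congruent to $i$. The variables $k$ read its first letter, and the variables $h$ carry the corresponding instruction to its far end.

\subsection{Halting gives a derivation}

Let $T=\set{\ph\mid\Box\gamma\to\ph\in\wdl}$. This set contains $\wdl$ and $\gamma$, and is closed under modus ponens. By $\mathsf{K}$ and $\mathsf{4}$ it is closed under necessitation. By $\mathsf{Inh}$ it is therefore closed under the monotonicity rules for $\obl$ and $\per$.

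Let $|\ph|$ be the class of $\ph\lor e$ under equivalence in $T$. By positive classical logic, these classes form a possibly trivial Boolean algebra with bottom $0=|e|$ and complement $-|\ph|=|\sneg\ph|$. The map $|\cdot|$ preserves $\land$ and $\lor$. If $\ph\to\ps\in T$, then $|\ph|\le|\ps|$. Moreover, $|\ph|=0$ iff $\sneg\ph\in T$.

For $Q\in\set{\obl,\per}$, the equation $Q|\ph|:=|Q(\ph\lor e)|$ defines a monotone operation on this algebra. We have $|Q\ph|\le Q|\ph|$, with equality when $\ph$ has the form $\sneg\ps$. So the monotone operations $\hobl z:=-\per(-z)$ and $\hper z:=-\obl(-z)$ satisfy $|\hat Q\ph|=\hat Q|\ph|$. We write $p$ for $|p|$ when $p$ is a variable or some $\kappa_i$, and put $y_i:=|\neg x_i|$. Then \eqref{G1}--\eqref{G10} can be read as inequalities. No operation corresponding to $\neg$ is needed.

\begin{lemma}\label{l:laws}
For all elements $z,z'$, all $Q\in\set{\obl,\per}$ and all strings $u$:
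\begin{enumerate}
\item $Qz\land\hobl z'\le\hat Q(z\land z')$;
\item if $z\land z'=0$, then $\obl z\land\hper z'=0$ and $\per z\land\hobl z'=0$;
\item $\hat u(-x_i)\le u(y_i)$;
\item $s_i\land u(y_i)=0$ and $d_i\le\hat u(-x_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Put $z''=-(z\land z')$, so that $z\land z''\le-z'$. By $\mathsf{OP}$, both $\obl z\land\per z''$ and $\per z\land\obl z''$ lie below $\per(-z')=-\hobl z'$. Hence $\obl z\land\hobl z'\le-\per z''$ and $\per z\land\hobl z'\le-\obl z''$, as required.

2. Apply $\obl$ and $\per$ to the inequality $z\le-z'$.

3. Let $u^d$ be $u$ with $\obl$ and $\per$ exchanged. Induction on $u$, using $\mathsf{I}_1$ and monotonicity, gives $\neg u^dx_i\to u\neg x_i\in T$. By Excluded Middle, $u^dx_i\lor u\neg x_i\in T$. Therefore
\[
\hat u(-x_i)=-u^d(|x_i|)\le-|u^dx_i|\le|u\neg x_i|\le u(y_i).
\]

4. Both claims follow by induction on $u$. The first uses \eqref{G1} and item 2, the second \eqref{G2} and monotonicity.
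\end{proof}

\begin{lemma}[Writing]\label{l:write}
Let $\tau=(i,\alpha)$. Let $u$ be a suffix of the code of a word, and let $0\le m<N$ be such that $m$ plus the length of $u$ is divisible by $N$. Then
\[
h_{\tau,m}\land u(y_i)\le u\sigma_\tau(y_{i+1}).
\]
\end{lemma}
\begin{proof}
Put $r=\hat\sigma_\tau(-x_{i+1})$. By Lemma \ref{l:laws}.3 it suffices to prove $h_{\tau,m}\land u(y_i)\le\hat u(r)$. We use induction on $u$. For empty $u$ this is \eqref{G5}.

Let $u=Qu'$. Put $z=\hper d_{i+1}$ if $m=0$, and $z=s_i$ otherwise. By \eqref{G3} or \eqref{G4}, and Lemma \ref{l:laws}.1,
\[
h_{\tau,m}\land Qu'(y_i)\le\hat Q\big(u'(y_i)\land(h_{\tau,m+1}\lor z)\big).
\]
The induction hypothesis gives $u'(y_i)\land h_{\tau,m+1}\le\hat u'(r)$. It remains to show $u'(y_i)\land z\le\hat u'(r)$. If $m\neq0$, the left side is $0$ by Lemma \ref{l:laws}.4. If $m=0$, then $u'$ begins with $\per$, and Lemma \ref{l:laws}.4 gives $\hper d_{i+1}\le\hat u'(r)$.
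\end{proof}

\begin{lemma}[Step]\label{l:step}
Let $\alpha$ be a letter and $\lambda$ a possibly empty word. If $\kappa_i\land c(\alpha\lambda)(y_i)\neq0$, then $(i,\alpha)\notin H$ and $\kappa_{i+1}\land c(\lambda\,\pi(i,\alpha))(y_{i+1})\neq0$.
\end{lemma}
\begin{proof}
For $m<N$, let $u_m$ be $c(\alpha\lambda)$ without its first $m$ letters. Choose $\tau=(i,\beta)$ with $k_{\tau,0}\land u_0(y_i)\neq0$, and put $z_m=k_{\tau,m}\land u_m(y_i)$.

For $m<N-1$, if $z_{m+1}=0$ then $z_m=0$. When $u_m$ begins with $\obl$, this follows from \eqref{G6} and Lemma \ref{l:laws}.2. When it begins with $\per$, we have $m>0$, and it follows from \eqref{G7} and items 2 and 4 of that lemma. Since $z_0\neq0$, all $z_m$ are non-zero.

If $\beta\neq\alpha$, then $u_\beta$ begins with $\obl$. In that case \eqref{G8} and the same two items give $z_\beta=0$, which is impossible. Hence $\beta=\alpha$. By \eqref{G10}, $\tau\notin H$.

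Finally, $u_{N-1}=\obl\,c(\lambda)$. By \eqref{G9} and Lemma \ref{l:write},
\[
0\neq z_{N-1}\le\hper\kappa_{i+1}\land\obl\big(c(\lambda)\sigma_\tau(y_{i+1})\big).
\]
The claim follows by Lemma \ref{l:laws}.2.
\end{proof}

\begin{proposition}\label{p:halt}
If the queue system halts, then $\Box\gamma\to\xi\in\wdl$.
\end{proposition}
\begin{proof}
Suppose $\xi\notin T$. Then $0\neq|\kappa_0\land c(\lambda_0)\neg x_0|\le\kappa_0\land c(\lambda_0)(y_0)$. By induction and Lemma \ref{l:step}, for every $n$ we have $\kappa_n\land c(\lambda_n)(y_n)\neq0$ and $\tau_n\notin H$.
\end{proof}

\subsection{Non-halting gives a countermodel}

In a countermodel, no formula at all may receive the gap. We secure this by an auxiliary relation. Given $R_\per\subseteq R_\obl$ on $W$, a \emph{compatibility} is a reflexive and symmetric relation $C$ on $W$ such that
\begin{equation}
\text{if } wCw' \text{ and } wR_\obl z,\text{ then there is } z' \text{ with } w'R_\per z' \text{ and } zCz'.\tag{CR}\label{CR}
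\end{equation}

\begin{lemma}\label{l:compat}
Let $\A$ be tolerant, let $R_\per\subseteq R_\obl$ be serial relations on $W\neq\varnothing$, and let $C$ be a compatibility. Assign values in $A$ to the variables at each world so that no variable takes the values $\vt$ and $\vf$ at two compatible worlds. Then the assignment extends to an $\A$-model in which $\neg$ swaps coordinates and every critical entry is evaluated as $\vb$.
\end{lemma}
\begin{proof}
Evaluate $\neg$ by swapping, as (B1) permits. Choose $\vb$ in the critical entries, and a fixed element in every other entry. Evaluate modal formulas by the clauses of Definition \ref{d:model}. We show by induction on $\ph$ that
\begin{equation}
wCw'\quad\text{implies}\quad w\in\ptru{\ph}\text{ or }w'\in\mtru{\ph}.\tag{$\dagger$}\label{inv}
\end{equation}
For $w=w'$ this excludes the gap, so the evaluation stays within $A$. For values in $A$, \eqref{inv} says that a formula with value $\vt$ at $w'$ holds at $w$.

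For variables this is the hypothesis. For negations it follows from the symmetry of $C$.

Suppose $\ph*\ps$ has value $\vt$ at $w'$. The entry used is not critical, so it has one of the forms $\vt\aland\vt$, $\vt\alor a$, $a\alor\vt$, $a\ato\vt$. By the induction hypothesis, the arguments with value $\vt$ at $w'$ hold at $w$. In each of the four cases this makes $\ph*\ps$ hold at $w$.

For the modal cases, note that \eqref{CR} is trivially true of the pair $R_\Box,R_\Diamond$. If $w\notin\ptru{\bx\ph}$, take $z\in R_\bx(w)$ outside $\ptru{\ph}$, and $z'\in R_\dm(w')$ with $zCz'$. Then $z'\in\mtru{\ph}$, so $w'\in\mtru{\bx\ph}$. If $w'\notin\mtru{\dm\ph}$, take $z'\in R_\bx(w')$ outside $\mtru{\ph}$. By symmetry there is $z\in R_\dm(w)$ with $zCz'$. Then $z\in\ptru{\ph}$, so $w\in\ptru{\dm\ph}$.

Condition \eqref{DN} holds because $\neg$ swaps coordinates.
\end{proof}

Now suppose that the queue system does not halt. Let $\ell_n$ be $N$ times the length of $\lambda_0\pi(\tau_0)\cdots\pi(\tau_{n-1})$, so that $\ell_n>nN$. Let $\omega_0\omega_1\cdots$ be the infinite sequence $c(\alpha_0)c(\alpha_1)\cdots$ of letters $\obl,\per$. By \eqref{history},
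\begin{equation}\label{segments}
c(\lambda_0)=\omega_0\cdots\omega_{\ell_0-1},\qquad \sigma_{\tau_n}=\omega_{\ell_n}\cdots\omega_{\ell_{n+1}-1}.
\end{equation}

The worlds are the pairs $(n,m)$ of natural numbers with $m\ge nN$, together with $G$ and $S_i,D_i,J_i$ for $i\in\Z_4$. We think of the pairs with first coordinate $n$ as a ray that carries out step $n$. The relation $R_\per$ has the following edges:
\begin{itemize}
\item from $(n,m)$ to $(n,m+1)$;
\item from $(n,m)$ to $S_n$, if $\omega_m=\per$;
\item from $(n,m)$ to $J_{n+1}$, if $N$ divides $m$;
\item from $J_i$ to $G$ and to $D_i$;
\item a loop at each of $G$, $S_i$, $D_i$.
\end{itemize}
The relation $R_\obl$ has in addition, for each $n$, a \emph{branch edge} from $(n,(n+1)N-1)$ to $(n+1,(n+1)N)$. The source of a branch edge has exactly one $R_\per$-successor. So every model on these relations is thin.

The variables $x_i$ have value $\vb$ everywhere, with four exceptions:
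\[
\begin{array}{ll}
x_i\text{ is }\vt\text{ at }S_i; & x_n\text{ is }\vt\text{ at }(n,m)\text{ for }m\neq\ell_n;\\
x_i\text{ is }\vf\text{ at }D_i;\qquad & x_{n+1}\text{ is }\vf\text{ at }(n,\ell_{n+1}).
\end{array}
\]
Every other variable has value $\vf$, except that the following have value $\vb$: $s_i$ at $S_i$, $d_i$ at $D_i$, $h_{\tau_n,\,m\bmod N}$ at $(n,m)$, and $k_{\tau_n,m}$ at $(n,nN+m)$ for $m<N$.

\begin{lemma}\label{l:frame}
This structure has a compatibility for which no variable takes the values $\vt$ and $\vf$ at two compatible worlds.
\end{lemma}
\begin{proof}
See appendix.
\end{proof}

\begin{lemma}\label{l:truth}
Let $\A$ be tolerant. In the thin $\A$-model given by Lemmas \ref{l:compat} and \ref{l:frame}, $\gamma$ is valid and $\xi$ fails at $(0,0)$.
\end{lemma}
\begin{proof}
See appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:undec}]
If the queue system halts, then $\Box\gamma\to\xi\in\wdl$ by Proposition \ref{p:halt}. If it does not, then $\Box\gamma\to\xi\notin\thin(\A)$ by Lemma \ref{l:truth}. With Lemma \ref{l:queue} this gives the reduction.

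It remains to remove the nesting. Choose a fresh variable $p_{Q\chi}$ for each deontic subformula $Q\chi$ of $\gamma$ or $\xi$. Let $\ph'$ result from $\ph$ by replacing its maximal deontic subformulas by their variables. Let $\gamma^*$ be the conjunction of $\gamma'$ and all formulas $p_{Q\chi}\eq Q\chi'$, and define $T^*$ from $\gamma^*$ as $T$ was defined from $\gamma$.

Since $\neg$ is applied only to the $x_i$, induction gives $\ph\eq\ph'\in T^*$ for all subformulas $\ph$ of $\gamma$ and $\xi$. Hence $\Box\gamma\in T^*$. If the system halts, it follows that $\xi'\in T^*$, that is, $\Box\gamma^*\to\xi'\in\wdl$. If it does not, give $p_{Q\chi}$ the value $\vb$ where $Q\chi$ holds in the countermodel, and $\vf$ elsewhere. Lemma \ref{l:compat} still applies, and yields a thin model refuting $\Box\gamma^*\to\xi'$.
\end{proof}

\begin{remark}
The proof also covers the Logics of Formal Inconsistency $\mathsf{mbC}$, $\mathsf{mbCciw}$ and $\mathsf{bC}$, as axiomatized in \cite{VazConiglio2025}, when they are equipped with the modal axioms of Section \ref{sec:calculus}. In Lemma \ref{l:compat}, give $\circ\ph$ the value $\vf$ where $\ph$ has value $\vb$, and the value $\vb$ elsewhere. This validates their axioms for the consistency operator $\circ$. It preserves \eqref{inv}, since $\circ\ph$ never has value $\vt$.
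\end{remark}

\section{Decidable bases and decidable extensions}\label{sec:ext}

A logic has the \emph{finite model property} if each of its non-theorems fails in one of its models with finitely many worlds.

\subsection{Changing the base}

\begin{lemma}\label{l:dunn}
If $\vn\notin A$ and the base $\A$ is not tolerant, then $\sdl(\A)$ contains $\du$.
\end{lemma}
\begin{proof}
Suppose $\obl(\ph\lor\ps)\to\obl\ph\lor\per\ps$ fails at a world $w$ of an $\A$-model. By Theorem \ref{t:compl}, it suffices to show that $\A$ is then tolerant.

There is $z\in R_\obl(w)$ at which $\ps$ holds and $\ph$ has value $\vf$. Throughout $R_\per(w)$, $\ph$ holds and $\ps$ has value $\vf$. We claim that
\begin{center}
if $\chi$ holds at $z$ and fails throughout $R_\per(w)$, then $v_z(\chi)=\vb$.
\end{center}
Indeed, $w\notin\ptru{\per\chi}$. As there are no gaps, $w\in\mtru{\per\chi}$, and hence $z\in\mtru{\chi}$. In particular $v_z(\ps)=\vb$, so $A=\set{\vt,\vb,\vf}$.

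The formula $\bot:=\Box\ph$ has value $\vf$ everywhere. By \eqref{DN} for $\Diamond$, the formula $\neg\neg\bot$ holds nowhere. So $\top:=\neg\bot$ has value $\vt$ everywhere. Apply the claim to
\[
\top\land\ps,\ \ \ps\land\top,\ \ \ps\land\ps,\ \ \ps\lor\ps,\ \ \ps\lor\bot,\ \ \bot\lor\ps,\ \ \top\to\ps,\ \ \ph\to\ps,\ \ \ph\to\bot.
\]
This puts $\vb$ into every critical entry other than $\vb\ato\vb$. If $\aneg\vb=\set{\vb}$, the claim for $\neg\ps\to\ps$ deals with that entry too. Otherwise (B2) does.
\end{proof}

We use the following known fact. Classical modal logic with one or two \textsf{K} modalities and the universal modality has the finite model property, and its satisfiability problem is \textsc{ExpTime}-complete, see \cite{GorankoPassy1992,Hemaspaandra1996,BRV2001}.

\begin{theorem}\label{t:dec}
Let $L$ be $\sdl(\A)+\du$ for any base $\A$, or $\sdl(\A)$ for a base with $\vn\in A$. Then $L$ has the finite model property and is \textsc{ExpTime}-complete.
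\end{theorem}
\begin{proof}
We use the models of Theorem \ref{t:compl}. In the first case $R_\obl=R_\per$. In the second we write $R_\obl=R_\per\cup R'$ with $R'$ arbitrary. Let $\underline{\bx}$ be the classical box over $R_\bx$, and $\underline{\dm}$ the classical diamond over $R_\dm$.

Given $\ph$, take classical variables $\ps^+,\ps^-$ for the two coordinates of each subformula $\ps$. Let $\delta$ be a classical formula, of size linear in $\ph$, saying that:
\begin{enumerate}
\item all these pairs of coordinates lie in $A$ and respect the tables of $\A$;
\item the modal subformulas obey the verification and rejection clauses of Definition \ref{d:model};
\item $\underline{Q}(\neg\ps)^-$ is equivalent to $\underline{Q}\ps^+$, for each subformula $\neg\ps$ and each of the four operators $Q$;
\item there is an $R_\per$-successor.
\end{enumerate}
A countermodel to $\ph$ gives a classical model in which $\delta$ is true everywhere and $\ph^+$ is false somewhere.

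Conversely, such a classical model assigns values to the subformulas of $\ph$. Extend the assignment by recursion. Give new variables the value $\vt$, evaluate new negations by swapping, choose any permitted value for the binary connectives, and use the modal clauses. These clauses create no glut from glut-free arguments, because $R_\dm\subseteq R_\bx$. If $\vn\notin A$, they create no gap either, because then $R_\dm=R_\bx$. So all values lie in $A$. Condition \eqref{DN} for $\ps$ follows from item 3 if $\neg\ps$ is a subformula of $\ph$, and from swapping otherwise. We obtain a countermodel on the same worlds. The quoted fact now gives the finite model property and the upper bound.

For hardness, note that the classical problem with one \textsf{K} modality remains hard on serial frames: relativize to a fresh variable, and add a common successor at which it is false. Write a classical formula $\chi$ with $\to$, falsum, $\obl$ and the universal $\Box$. Obtain $\chi'$ by replacing falsum by $\Box e$, with $e$ fresh. In a countermodel to $\chi'\lor\Box e$, the formula $\Box e$ holds nowhere, so $R_\obl$ gives a serial classical countermodel to $\chi$. Conversely, a serial classical countermodel, with $e$ false everywhere, extends as above to an $\A$-model with $R_\obl=R_\per$. So $\chi$ is valid on serial frames iff $\chi'\lor\Box e\in L$.
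\end{proof}

\begin{theorem}[Dichotomy]\label{t:dich}
Let $\A$ be a base in the sense of Definition \ref{d:base}.
\begin{enumerate}
\item If $\A$ is tolerant, then $\sdl(\A)$ is $\Sigma^0_1$-complete and lacks the finite model property.
\item Otherwise $\sdl(\A)$ is \textsc{ExpTime}-complete and has the finite model property.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 2 follows from Theorem \ref{t:dec}, together with Lemma \ref{l:dunn} when $\vn\notin A$.

In item 1 the logic is recursively enumerable, and it is $\Sigma^0_1$-hard by Theorem \ref{t:undec}. To refute the finite model property, it therefore suffices to enumerate the formulas that fail in finite models. Such a failure has a finite certificate, consisting of the relations on $W$, the values of the subformulas, and a set $V\subseteq A^W$ containing these values. We require that $V$ be closed under the modal clauses. For each connective and all arguments in $V$, it must also contain a result permitted by the tables and, for $\neg$, by \eqref{DN}. The values of all formulas in a finite model form such a set. Conversely, a certificate extends to a model by choosing values in $V$ recursively.
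\end{proof}

\begin{corollary}
$\sdl(\clun)$ is undecidable. The logics $\sdl(\clon)$, $\sdl(\clan)$ and $\sdl(\cluns)$, and their classical counterpart, are \textsc{ExpTime}-complete.
\end{corollary}

\subsection{Adding deontic axioms}

One might hope that some principle weaker than $\du$ is enough for decidability. Call a formula a \emph{one-step principle} if it is built by $\land,\lor,\to$ from formulas $\obl\chi$ and $\per\chi$, where each $\chi$ is built from variables by $\land,\lor,\to$. Aggregation, $\du$, $\mathsf{D}$ and the deontic versions of $\mathsf{K}$, $\mathsf{K}'$ and $\mathsf{M}_\lor$ are examples.

\begin{theorem}\label{t:repair}
Let $\A$ be a base with $\vn\notin A$. Let $\Theta$ be any set of one-step principles that are valid on serial classical Kripke frames, and let $L=\sdl(\A)+\Theta$. Then $L$ is decidable iff it contains $\du$. In that case $L=\sdl(\A)+\du$.
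\end{theorem}
\begin{proof}
Consider a substitution instance of some $\theta\in\Theta$ in a model. Each world induces a Boolean assignment to the variables of $\theta$, according to which of the substituted formulas hold there. Whether the instance holds at $w$ depends only on the non-empty sets $U_\per\subseteq U_\obl$ of assignments induced by $R_\per(w)$ and $R_\obl(w)$. By classical validity, it holds if $U_\per=U_\obl$. Theorem \ref{t:compl} thus gives $L\subseteq\sdl(\A)+\du$. If $L$ contains $\du$, the two logics coincide and Theorem \ref{t:dec} applies.

Suppose $L$ does not contain $\du$. Then $\A$ is tolerant by Lemma \ref{l:dunn}. By Theorem \ref{t:undec}, it suffices to show that all instances of $\Theta$ are valid in thin models.

If they are not, some $\theta\in\Theta$ fails when $U_\per=\set{\rho}$ and $U_\obl=\set{\rho,\rho'}$, for suitable assignments $\rho,\rho'$. Given $\ph$ and $\ps$, obtain $\theta^*$ by substituting for each variable $p$
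\[
\ps\to\ps,\qquad \Box\ph,\qquad \ps,\qquad\text{or}\qquad \ps\to\Box\ph,
\]
according as $(\rho(p),\rho'(p))$ is $(1,1)$, $(0,0)$, $(0,1)$ or $(1,0)$. Let the instance of $\du$ for $\ph,\ps$ fail at a world $w$ of any $\A$-model. Then $\Box\ph$ holds nowhere. So a world induces $\rho'$ if $\ps$ holds there, and $\rho$ otherwise. Now $\ps$ fails throughout $R_\per(w)$ and holds somewhere in $R_\obl(w)$. Hence $\theta^*$ fails at $w$. By Theorem \ref{t:compl}, $\theta^*$ implies this instance of $\du$ in $\sdl(\A)$. So $L$ contains $\du$, a contradiction.
\end{proof}

\section{Philosophical remarks}\label{sec:phil}

The paraconsistent treatment of dilemmas is often described as keeping the deontic principles and changing only negation. Our results show that this description does not determine a logic, or even whether it is decidable. The axioms of Section \ref{sec:calculus}, with and without $\du$, are classically equivalent. Over $\clun$ one list has a decision procedure and the other has none.

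Several natural retreats do not help. Giving up Aggregation, as \cite{Marcus1980} recommends, is not enough, by Remark \ref{r:weak}. Nor is a ban on nested obligations in the sentences under discussion, by Theorem \ref{t:undec}. Nor is a move to deterministic tables, since some of these are tolerant by Remark \ref{r:examples}.

For those who choose $\clun$ and accept the axioms of $\sdl$, Theorem \ref{t:repair} singles out one addition. Dunn's axiom says that if a disjunction is obligatory, then either the first disjunct is obligatory or the second is permitted. It mentions neither negation nor consistency, and it leaves dilemmas harmless in the following sense.

\begin{proposition}
Let $L=\sdl(\clun)+\du$, let $p,q$ be variables, and let $\chi$ contain no $\neg$. If $\obl p,\obl q,\neg\Diamond(p\land q)\vdash_L\chi$, then $\obl p,\obl q\vdash_L\chi$.
\end{proposition}
\begin{proof}
Take a model with $R_\obl=R_\per$ and a world at which $\obl p$ and $\obl q$ hold and $\chi$ fails. Change every value $\vt$ of a variable to $\vb$, and apply Lemma \ref{l:compat} with the identity as $C$. Formulas without $\neg$ keep their verification sets. The formula $p\land q$ is now rejected everywhere, so $\neg\Diamond(p\land q)$ holds everywhere. The result follows from Theorem \ref{t:compl}.
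\end{proof}

So $\sdl(\clun)+\du$ is a decidable logic that contains both pairs of principles and all the duality laws, and in which a dilemma about $p$ and $q$ does not make an unrelated $r$ obligatory.

\section{Final remarks}\label{sec:final}

We have classified the decision problem of one list of alethic and deontic axioms over the bases of Definition \ref{d:base}. Undecidability arises when Excluded Middle and duality constrain obligation and permission, while the base is too permissive about gluts to force the two operators onto one relation.

The classification has limits. It says nothing about tables that violate (B1) or (B2), such as those in which the negation of a glut must have value $\vt$. The lower bound uses $\mathsf{OP}$, and we do not know the classification when this principle and $\mathsf{K}'$ are dropped. It also uses a transitive necessity to express standing assumptions, so it does not apply to theoremhood in the purely deontic language. Finally, Theorem \ref{t:repair} concerns one-step principles only. Axioms with negation, nested operators or alethic operators may lead to other decidable extensions.

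\appendix

\section*{Technical Appendix}

\subsection*{Proof of Theorem \ref{t:compl}}

\begin{proof}
For soundness, $\mathsf{K}'$ uses $R_\dm\subseteq R_\bx$, and $\mathsf{D}$ uses this together with seriality. The axioms $\mathsf{I}$ restate the rejection clauses, and $\mathsf{Df}$ follows from $\mathsf{I}$ and \eqref{DN}. The axiom $\du$ holds if $R_\obl=R_\per$. The other cases are as in classical modal logic.

For completeness, let $L$ be either logic. A \emph{prime theory} is a proper subset $\Gamma$ of the formulas that is closed under $\vdash_L$ and contains a disjunct of each of its disjunctions. We use the usual extension lemma: if $I$ is non-empty and closed under $\lor$, and no member of $I$ follows from $\Gamma$, then $\Gamma$ extends to a prime theory disjoint from $I$.

Since $\ph\lor(\ph\to\ps)\in L$, membership in a prime theory $\Gamma$ treats $\land,\lor,\to$ classically. Let $v_\Gamma(\ph)$ record whether $\ph\in\Gamma$ and whether $\neg\ph\in\Gamma$. By the axioms of $\mathcal{H}(\A)$, this is an $\A$-valuation. On prime theories define
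\begin{align*}
\Gamma R_\bx\Delta &\iff \text{for all }\ph,\ \bx\ph\in\Gamma\text{ implies }\ph\in\Delta;\\
\Gamma R_\dm\Delta &\iff \text{for all }\ph,\ \ph\in\Delta\text{ implies }\dm\ph\in\Gamma.
\end{align*}

\begin{enumerate}
\item If $\bx\ph\notin\Gamma$, then some $R_\bx$-successor of $\Gamma$ omits $\ph$. This follows as usual from $\mathsf{K}$ and necessitation, which holds for $\obl$ by $\mathsf{Br}$.

\item The set $I_\Gamma=\set{\ps\mid\dm\ps\notin\Gamma}$ is non-empty. Indeed, $\dm\Box\chi\to\chi\in L$ by $\mathsf{B}$ and $\mathsf{Br}$, so $\Box\chi\in I_\Gamma$ whenever $\chi\notin\Gamma$. By $\mathsf{M}_\lor$, the set $I_\Gamma$ is closed under $\lor$. If $\dm\ph\in\Gamma$, then by monotonicity no member of $I_\Gamma$ follows from $\ph$. So some $R_\dm$-successor of $\Gamma$ contains $\ph$.

\item $R_\dm\subseteq R_\bx$. Suppose $\Gamma R_\dm\Delta$, $\bx\ph\in\Gamma$ and $\ph\notin\Delta$. Take $\ps\in I_\Gamma$. Then $\ph\to\ps\in\Delta$, so $\dm(\ph\to\ps)\in\Gamma$. By monotonicity, $\bx((\ph\to\ps)\to\ps)\in\Gamma$. Now $\mathsf{K}'$ gives $\dm\ps\in\Gamma$, a contradiction.

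\item $R_\Box$ is reflexive and transitive by $\mathsf{T}$ and $\mathsf{4}$. By $\mathsf{B}$, $\Gamma R_\Box\Delta$ implies $\Delta R_\Diamond\Gamma$. Together with item 3, this shows that $R_\Box$ is symmetric and equal to $R_\Diamond$. By $\mathsf{Br}$, $R_\obl\subseteq R_\Box$. By $\mathsf{D}$, necessitation and item 2, $R_\per$ is serial.

\item If $L$ contains $\du$, then $R_\obl\subseteq R_\per$. Suppose $\Gamma R_\obl\Delta$ and $\ps\in\Delta$, and take $\chi\notin\Delta$. We have $\obl((\ps\to\chi)\lor\ps)\in L$, while $\obl(\ps\to\chi)\notin\Gamma$. So $\per\ps\in\Gamma$.
\end{enumerate}

Restrict the relations to one $R_\Box$-class. Items 1 and 2 give the verification clauses. With $\mathsf{I}$ they give the rejection clauses, and $\mathsf{I}$ and $\mathsf{Df}$ give \eqref{DN}. So each class is an $\A$-model of the required kind. If $\Gamma\nvdash_L\ph$, take the class of a prime theory that contains $\Gamma$ and omits $\ph$.
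\end{proof}

\subsection*{Proof of Lemma \ref{l:frame}}

\begin{proof}
Let $C$ be the reflexive and symmetric closure of the following pairs:
\begin{enumerate}
\item[(a)] $G$ with every world; $S_i$ with $S_j$ and $J_i$ with $J_j$, for all $i,j$; $D_i$ with $S_j$, for $i\neq j$;
\item[(b)] $J_i$ with $(n,m)$, if $\omega_m=\per$ and $i\not\equiv n\pmod 4$;
\item[(c)] $(n,m)$ with $(n+2,m)$, if $m=(n+2)N$;
\item[(d)] $(n,m)$ with $(n+1,m)$, if $m\ge(n+1)N$.
\end{enumerate}
For \eqref{CR}, each $R_\obl$-step from either member of a pair must be answered by an $R_\per$-step from the other. A step to $G$ is answered by any step. A world with an $R_\per$-edge to $G$ can answer every step.

(a) Pairs containing $G$, and pairs $J_i,J_j$, are covered by these two observations. In the remaining pairs both worlds have only their loops.

(b) The only step not covered by the observations leads from $J_i$ to $D_i$. It is answered by the step from $(n,m)$ to $S_n$.

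(c) Here $\omega_m=\obl$ and $\omega_{m+1}=\per$, and neither world has a branch edge. The successors of $(n,m)$ are $(n,m+1)$ and $J_{n+1}$. Those of $(n+2,m)$ are $(n+2,m+1)$ and $J_{n+3}$. By (b), $(n,m+1)$ is compatible with $J_{n+3}$, and $J_{n+1}$ with $(n+2,m+1)$.

(d) The $R_\per$-successors pair off: $(n,m+1)$ with $(n+1,m+1)$, $S_n$ with $S_{n+1}$ if $\omega_m=\per$, and $J_{n+1}$ with $J_{n+2}$ if $N$ divides $m$. No branch edge leaves $(n,m)$, since $m\ge(n+1)N$. A branch edge from $(n+1,m)$ leads to $(n+2,m+1)$ with $m+1=(n+2)N$. By (c), it is answered by $(n,m+1)$.

For a pair $(w,w)$, each $R_\per$-step answers itself. A branch edge from $(n,m)$ to $(n+1,m+1)$ is answered by $(n,m+1)$, by (d). So $C$ is a compatibility.

Only the variables $x_i$ ever have value $\vt$. The variable $x_i$ has value $\vf$ at $D_i$. This world is compatible only with itself, with $G$, and with the $S_j$ for $j\neq i$, and $x_i$ has value $\vt$ at none of these. The only other case is that $x_{n+1}$ has value $\vf$ at $(n,\ell_{n+1})$. This world is compatible only with $G$ and with worlds $(n',\ell_{n+1})$ such that $|n'-n|\le2$. For $x_{n+1}$ to have value $\vt$ at such a world we would need $n'\equiv n+1\pmod4$, and so $n'=n+1$. But at $(n+1,\ell_{n+1})$ its value is $\vb$.
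\end{proof}

\subsection*{Proof of Lemma \ref{l:truth}}

\begin{proof}
Since $e$ holds nowhere, $\sneg\ph$ holds exactly where $\ph$ fails. So $\hobl\ph$ holds at $w$ iff $\ph$ holds at all $R_\per$-successors of $w$, and $\hper\ph$ holds at $w$ iff $\ph$ holds at some $R_\obl$-successor.

The formulas \eqref{G1} and \eqref{G2} are valid because $S_i$ and $D_i$ have only their loops, and $x_i$ has value $\vt$ at the first and $\vf$ at the second.

The $R_\per$-successors of $(n,m)$ are $(n,m+1)$ and $J_{n+1}$ if $N$ divides $m$, and $\hper d_{n+1}$ holds at $J_{n+1}$. Otherwise they are $(n,m+1)$ and possibly $S_n$. This gives \eqref{G3}, \eqref{G4}, \eqref{G6} and \eqref{G7}. Since $\omega_{nN+\alpha_n}=\per$, we have \eqref{G8}. The branch edges give \eqref{G9}. The formula \eqref{G10} is valid because no $\tau_n$ lies in $H$.

The antecedent of \eqref{G5} holds only at worlds $(n,\ell_n)$ with $\tau_n=\tau$. For $\ell_n\le m\le\ell_{n+1}$, put $u_m=\omega_m\cdots\omega_{\ell_{n+1}-1}$. We show by downward induction on $m$ that $\hat u_m\sneg x_{n+1}$ holds at $(n,m)$. For $m=\ell_{n+1}$ this is true because $x_{n+1}$ has value $\vf$. If $\omega_m=\per$, the successor $(n,m+1)$ is a witness. If $\omega_m=\obl$, the only other possible $R_\per$-successor is $J_{n+1}$, when $N$ divides $m$. Then $u_{m+1}$ begins with $\per$, and the step from $J_{n+1}$ to $D_{n+1}$ provides a witness, since $\hat u\sneg x_{n+1}$ holds at $D_{n+1}$ for every string $u$. By \eqref{segments}, the case $m=\ell_n$ gives \eqref{G5}.

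It remains to refute $\xi$. Clearly $\kappa_0$ holds at $(0,0)$. For $m\le\ell_0$, now put $u_m=\omega_m\cdots\omega_{\ell_0-1}$. We show by downward induction that $u_m\neg x_0$ holds at $(0,m)$. For $m=\ell_0$ this is true because $x_0$ has value $\vb$. If $\omega_m=\per$, the successor $(0,m+1)$ is a witness. If $\omega_m=\obl$, we must also check $u_{m+1}\neg x_0$ at two other possible $R_\obl$-successors. Note that $u\neg x_0$ holds at $G$ and at $S_1$ for every string $u$.
\begin{itemize}
\item The successor $J_1$ occurs if $N$ divides $m$. Then $u_{m+1}$ begins with $\per$, and $G$ is a witness.
\item The successor $(1,N)$ occurs if $m=N-1$. If $u_N$ is empty, we use that $x_0$ has value $\vb$ at $(1,N)$. Otherwise $u_N$ begins with $\obl\per$. The $R_\obl$-successors of $(1,N)$ are $(1,N+1)$ and $J_2$, and they have the witnesses $S_1$ and $G$, respectively.
\end{itemize}
By \eqref{segments}, $c(\lambda_0)\neg x_0$ holds at $(0,0)$. Hence $\xi$ fails there.
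\end{proof}

\end{document}
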